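# Cramming Linear Bandits without Separation: Sharp Thresholds and a 3/2-Stable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cram method of Jia, Imai and Li (2024) evaluates the final policy of a contextual bandit on the data that trained it. For linear bandits, its guarantee requires the best arm to win by a fixed amount in every context. We determine how far this requirement can be relaxed under a constant exploration rate. Suppose that the gap falls below $z$ with probability $O(z^\gamma)$. If $\gamma>1/2$, cramming $\epsilon$-greedy or UCB gives a root-$T$ normal estimator and valid intervals, although the stability condition behind the existing theory may fail. The exponent $1/2$ is sharp: for every $\gamma\le 1/2$, a two-dimensional example has error of order $T^{-(1+\gamma)/3}$ and a non-normal limit. With Gaussian contexts of growing dimension $d$, root-$T$ normality holds exactly when $d=o(\sqrt T)$, and above this threshold the limit is symmetric $3/2$-stable. Beyond either threshold, the intervals undercover at high confidence levels. We also prove a mean squared error lower bound for every reweighting of cram.

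**Key Words:** adaptive experimentation, margin condition, on-policy evaluation, stable laws

## 1 Introduction

A practitioner who has run a contextual bandit usually wants to know the value of the policy it has learned, preferably without collecting more data. The cram method of Jia, Imai and Li (2024, hereafter JIL) addresses this need. It evaluates each policy update on the observations that arrive after it and adds up the results. JIL prove asymptotic normality under a stability condition, which requires the expected $L_1$ size of the $t$th update to be $o(t^{-1-\delta})$ for some $\delta>0$.

JIL verify this condition for standard linear bandits by assuming that the gap between the two best arms is bounded away from zero. That assumption excludes every context density that is positive across a decision boundary. They suggest in a footnote that separation in probability could be used instead, and they close by asking whether better weights can improve the estimator.

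In this paper, we find the limits of both extensions. The stability condition already fails for contexts that are uniform on a circle. Nevertheless, cram remains valid under any margin exponent $\gamma>1/2$, and this is the best possible range. There is a similar threshold in the dimension. Table 1 lists the results, which are stated in Section 4.

| Setting | Order of the error | Limit law |
|---|---|---|
| Any linear bandit with $\gamma>1/2$ | $T^{-1/2}$ | normal |
| Circle example, $\gamma=1/2$ | $T^{-1/2}$ | normal plus heavy-tailed |
| Circle example, $\gamma<1/2$ | $T^{-(1+\gamma)/3}$ | heavy-tailed |
| Gaussian contexts, $1\ll d\ll\sqrt T$ | $T^{-1/2}$ | normal |
| Gaussian contexts, $d\asymp\sqrt T$ | $T^{-1/2}$ | normal plus $3/2$-stable |
| Gaussian contexts, $\sqrt T\ll d\ll T$ | $(d/T^2)^{1/3}$ | $3/2$-stable |
| Gaussian contexts, no signal, $1\ll d\ll T$ | $T^{-1/3}$ | $3/2$-stable |

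*Table 1: Asymptotic behavior of the crammed estimator.*

In all of these examples the reward model is correct, the noise is Gaussian, and the propensities are bounded away from zero. Except in the last row, the optimal policy is unique and the algorithm learns it. The heavy tails come from the movement of the estimated decision boundary during the last rounds, as we explain in Section 3.

### Related literature

The closest work is JIL, whose estimator, variance estimator and summation-by-parts identity we use. Whitehouse, Brunskill and Syrgkanis (2026) remark that cram may fail when propensities decay quickly or the policy does not converge. Our examples show that it can fail when neither occurs. Pardeshi, Wilder and Singh (2025) estimate the loss of the current iterate of an online learner, also under a bound on single updates. We know of no earlier margin or dimension threshold for cram, and no non-normal limit theorem for it.

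Margin conditions go back to Mammen and Tsybakov (1999) and were used for linear bandits by Goldenshluger and Zeevi (2013). Inference on the value of the *optimal* policy, which is a fixed quantity, is studied by Luedtke and van der Laan (2016), Chen, Lu and Song (2021), and Shen, Cai and Song (2024). Jain, Braun and Imaizumi (2026) correct a same-sample off-policy estimator for data reuse in high dimension. Cram has no such bias, and our dimension threshold concerns its fluctuations.

Stable limits for inverse probability weighting are known when propensities approach zero (Ma and Wang, 2020), and self-normalized stable limits go back to Logan et al. (1973). Our rates resemble those of Kim and Pollard (1990), but no maximization of a discontinuous criterion is involved. Nachum, Urbanke and Weinberger (2025) show that a majority rule inflates the mean squared error of cross-validation, a phenomenon related to our Theorem 4. The proof of that theorem is a discrete analogue of the obstruction to reaching a random terminal target in Bank, Soner and Voß (2017).

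Our proofs adapt two classical tools: Gaussian smoothing of martingales (Bolthausen, 1982) and Poisson limits for adapted arrays (Durrett and Resnick, 1978). Adaptively chosen variances can spoil small-ball bounds (Armstrong and Zeitouni, 2016), so we prove the bound that we need.

## 2 Problem formulation

The contexts $X_t\in\mathbb R^d$ are i.i.d. The algorithm draws $A_t\in\{1,\dots,K\}$ from $\hat\pi_{t-1}(X_t,\cdot)$ and observes
$$R_t=\mu_{A_t}(X_t)+\xi_t,\qquad \mu_a(x)=x^\top\theta(a),$$
where $\xi_t\sim\mathcal N(0,1)$ is independent of $X_t$, $A_t$ and the past. We write $\mathcal F_t$ for the history through round $t$, and $\mathbb E_X$ for an average over a fresh context with the data held fixed. For any function $f$, let $V(f)=\mathbb E_X\sum_a f(X,a)\mu_a(X)$. The target is $V(\hat\pi_T)$.

For a fixed $\lambda>0$, define
$$G_{t,a}=\lambda I+\sum_{i\le t}\mathbb 1\{A_i=a\}X_iX_i^\top,\qquad \hat\theta_t(a)=G_{t,a}^{-1}\sum_{i\le t}\mathbb 1\{A_i=a\}X_iR_i .$$
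The *leader* $\hat a_t(x)$ maximizes the index $x^\top\hat\theta_t(a)+b_t(x^\top G_{t,a}^{-1}x)^{1/2}$, with a fixed rule for ties. For a constant $\epsilon\in(0,1/2)$, the policy $\hat\pi_t$ gives probability $1-\epsilon$ to the leader and divides the rest equally. The initial policy is uniform.

The choice $b_t=0$ is $\epsilon$-greedy. The UCB algorithm in JIL has a nonrandom radius with $b_t=O(\sqrt{\log t})$ and $|b_{t+1}-b_t|=O(1/t)$, and these are the only properties we use. Let $\pi^*$ be the policy whose leader is the optimal arm, and let $\sigma_*^2$ be the variance of the reward under $\pi^*$.

## 3 The cram method near a decision boundary

Let $u_j=T-j+1$. For functions $f_j$ determined by $\mathcal F_{j-1}$ and for $2\le j\le k\le T$, put
$$\Gamma_{jk}(f)=\frac{R_k\,f_j(X_k,A_k)}{\hat\pi_{k-1}(X_k,A_k)}.$$
On triangular arrays of this shape, define the seminorm
$$N(\Gamma)^2=\sum_{j=2}^T\frac1{u_j}\sum_{k=j}^T(\Gamma_{jk}-\bar\Gamma_j)^2,$$
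where $\bar\Gamma_j$ is the mean of row $j$.

**Definition 1 (The crammed estimator and its standard error; JIL).** Let
$$\tilde\pi_j=\frac{\hat\pi_1}{T-1}+\sum_{t=2}^{j-1}\frac{\hat\pi_t-\hat\pi_{t-1}}{T-t},\qquad \widehat V=\sum_{j=2}^T\Gamma_{jj}(\tilde\pi),\qquad \widehat{\mathrm{se}}=N(\Gamma(\tilde\pi)).$$

In the notation of JIL, $\widehat{\mathrm{se}}=\hat v_T/\sqrt{T-1}$. We have $\sum_j\tilde\pi_j=\hat\pi_{T-1}$, and summation by parts (JIL, Lemma 4) gives
$$\tilde\pi_j=\frac{\hat\pi_{j-1}}{T-1}+h_j,\qquad h_j=\sum_{t=1}^{j-2}\frac{\hat\pi_{j-1}-\hat\pi_t}{(T-t)(T-t-1)}. \tag{1}$$

Equation (1) suggests the following heuristic. During the last $r$ rounds, the estimated boundary moves like a random walk. It therefore sweeps over a mass of contexts proportional to $\sqrt r$, which we write as $\sqrt{r/m^3}$. About $(r/m)^{3/2}$ of the last $r$ observations fall in the swept region, and they receive weights of order $1/r$ instead of $1/T$. The largest terms thus have size $1/m$ and tail index $3/2$. They are negligible exactly when $m\gg\sqrt T$.

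## 4 Statistical inference without separation

### 4.1 Asymptotic normality under a margin condition

Let $\Delta(x)$ be the difference between the two largest values of $\mu_a(x)$.

**Assumption 1 (Regular contexts).** The context distribution and the parameters do not depend on $T$, the contexts are bounded, and $\mathbb E[XX^\top]$ is positive definite.

**Assumption 2 (Margin).** For some $C$ and $\gamma>0$, we have $\mathbb P(\Delta(X)\le z)\le Cz^\gamma$ for all $z>0$.

Assumption 1 is also made by JIL. Their separation assumption implies Assumption 2 for every $\gamma$.

**Theorem 1 (Asymptotic normality).** *Suppose that Assumptions 1 and 2 hold with $\gamma>1/2$. Then, for $\epsilon$-greedy and UCB,*
$$\sqrt T\,\{\widehat V-V(\hat\pi_T)\}\xrightarrow{d}\mathcal N(0,\sigma_*^2),\qquad \sqrt T\,\widehat{\mathrm{se}}\xrightarrow{p}\sigma_* .$$

See Appendix S1 for the proof.

### 4.2 Sharp thresholds and non-normal limits

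Both of our examples use $\epsilon$-greedy with two arms and $\theta(1)=-\theta(2)=\theta/2$.

**Example 1 (Circle).** Fix $\gamma\in(0,1]$ and $\theta=(1,0)^\top$. Let $X=\varsigma(\sin\psi,\cos\psi)^\top$, where $\varsigma$ is a fair sign and $\psi$ is independent with density $f_0|\psi|^{\gamma-1}$ on $(-\pi/2,\pi/2)$. Set $m=T^{(1+\gamma)/3}$ and $\tau^2=4/\mathbb E\cos^2\psi$. Assumptions 1 and 2 hold with exponent $\gamma$.

**Example 2 (Gaussian contexts).** Let $X\sim\mathcal N(0,I_d)$, where $d\to\infty$ and $d=o(T)$. Let $\|\theta\|=\beta\ge0$ be fixed. Set $m=\{T+\beta^2T^2/(4d)\}^{1/3}$.

In the limit defined next, each point represents an observation near the boundary. Its coordinates are the remaining time $u$, the past path $Y$ of its estimated gap, and its weighted noise $B$.

**Definition 2 (The boundary limit).** Let $\Lambda$ be a possibly random $\sigma$-finite measure on continuous paths $Y:[0,\infty)\to\mathbb R$. Let $B=(1-2\epsilon)\eta/P$, where $\eta\sim\mathcal N(0,1)$ and, independently, $P$ equals $\epsilon$ with probability $\epsilon$ and $1-\epsilon$ otherwise. Given $\Lambda$, let $(u_i,Y_i,B_i)$ be a Poisson process with intensity $du\otimes\Lambda\otimes\mathrm{law}(B)$ on $u>0$. For $r\le M$, put
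$$H_i^M(r)=\int_r^M\frac{\mathbb 1\{Y_i(r)>0\}-\mathbb 1\{Y_i(s)>0\}}{s^2}\,ds .$$
We define $(S,U)$ as the limit in probability, as $M\to\infty$, of
$$S_M=\sum_{u_i<M}B_iH_i^M(u_i),\qquad U_M=\sum_{u_i<M}B_i^2\int_{u_i}^M H_i^M(r)^2\,\frac{dr}r .$$

Lemma 3 shows that this limit exists for the measures used below. Let $Z_0$ and $Z_1$ be standard normal variables and $W$ a standard Brownian motion, all independent, with $Z_0$ also independent of $(S,U)$. Put $\nu_T=\min(m,\sqrt T)$. We prove that, along any sequence with $\nu_T/\sqrt T\to c_1$ and $\nu_T/m\to c_2$,
$$\nu_T\Big(\widehat V-V(\hat\pi_T),\ \widehat{\mathrm{se}}\Big)\xrightarrow{d}\Big(c_1\sigma_*Z_0+c_2S,\ \sqrt{c_1^2\sigma_*^2+c_2^2U}\Big). \tag{2}$$

**Theorem 2 (The margin exponent $1/2$ is sharp).** *In Example 1, (2) holds with*
$$\Lambda=f_0\tau^\gamma|Z_1|^{\gamma-1}\int_{\mathbb R}\delta_{y+W}\,dy .$$
*In particular, for every $\gamma\le1/2$, the error multiplied by $T^{(1+\gamma)/3}$ has a nondegenerate, non-normal limit.*

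See Appendix S2 for the proof. On the circle, all observations share one Brownian path. In high dimension, their paths become independent. Let $\mathbb W=\int_{\mathbb R}\mathrm{law}(y+W)\,dy$.

**Theorem 3 (The dimension threshold).** *In Example 2, (2) holds with $\Lambda=(2\pi)^{-1/2}\mathbb W$. Here $S$ is symmetric $3/2$-stable, that is, it has a Holtsmark law, and $U$ is positive $3/4$-stable. If $\beta>0$, the estimator is root-$T$ asymptotically normal if and only if $d=o(\sqrt T)$, and*
$$\Big(\frac{\beta^2T^2}{4d}\Big)^{1/3}\{\widehat V-V(\hat\pi_T)\}\xrightarrow{d}S\qquad\text{when }d/\sqrt T\to\infty .$$
*If $\beta=0$, then $T^{1/3}\{\widehat V-V(\hat\pi_T)\}\xrightarrow{d}S$.*

See Appendix S3 for the proof. By (2), the standard error has the correct order in every regime. However, dividing by it does not restore normality.

**Corollary 1 (Undercoverage).** *In either example, if $c_2>0$, then for all sufficiently large $z$,*
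$$\liminf_{T\to\infty}\mathbb P\big(|\widehat V-V(\hat\pi_T)|>z\,\widehat{\mathrm{se}}\big)\ge z^{-5}.$$

See Appendix S4 for the proof. The nominal error probability is at most $e^{-z^2/2}$, so the crammed interval undercovers at every sufficiently high confidence level.

### 4.3 A lower bound for all reweightings

**Definition 3 (Reweighted crammed estimators).** A reweighted crammed estimator has the form
$$\widetilde V=\sum_{j=1}^T\Big[\frac{f_j(X_j,A_j)}{\hat\pi_{j-1}(X_j,A_j)}\{R_j-\hat\mu_j(X_j,A_j)\}+\sum_a f_j(X_j,a)\hat\mu_j(X_j,a)\Big],$$
where $f_j$ and $\hat\mu_j$ are determined by $\mathcal F_{j-1}$, the summands are square integrable, and $\sum_jf_j=\hat\pi_{T-1}$.

This class contains cram and its doubly robust version. It also allows each update to be divided among the later rounds with weights that depend on the history and the context.

**Theorem 4 (Reweighting does not restore the parametric risk).** *In either example, there is $c>0$ such that, for large $T$, every reweighted crammed estimator satisfies*
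$$\mathbb E\{\widetilde V-V(\hat\pi_{T-1})\}^2\ge c\,m^{-3/2}.$$
*In addition, $\mathbb E|\hat\pi_T(X,1)-\hat\pi_{T-1}(X,1)|\ge c\,m^{-3/2}$.*

See Appendix S5 for the proof. The bound has order $T^{-(1+\gamma)/2}$ in Example 1. In Example 2, it has order $\sqrt d/T$ if $\beta>0$ and $T^{-1/2}$ if $\beta=0$. Sample splitting in fixed proportions estimates the value of its own policy with mean squared error $O(1/T)$. Thus, the advantage in mean squared error that JIL observe is asymptotically reversed in these examples when $\gamma<1$ or $d\to\infty$, whatever weights are used.

The second bound shows that the stability condition fails in Example 1 for every $\gamma\le1$. For $1/2<\gamma<1$, the estimator is root-$T$ normal even though $T$ times its mean squared error diverges.

## 5 Concluding remarks

We have located the boundary of root-$T$ inference after cramming at margin exponent $1/2$ and, for Gaussian contexts, at dimension $\sqrt T$. Past these boundaries, a few late observations near the decision boundary determine both the error and the standard error.

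Our negative results concern cram and its reweightings, and they do not rule out other estimators. For instance, Step 1 of Appendix S1 implies that the average regret against $\pi^*$ in Example 1 is $o_p(T^{-1/2})$, so the plain average of the rewards is root-$T$ normal there. We have not treated Thompson Sampling or decaying exploration, and our limit laws are for the unaugmented estimator. We have also not computed the limiting coverage at the 95% level, although (2) determines it.

# Supplementary Appendix

Constants $c$ and $C$ do not depend on $T$, or on $d$ in Example 2. Let $w(x)=1+\max_a\mu_a(x)^2$ and $\|f\|_w^2=\mathbb E_X[w(X)\sum_af(X,a)^2]$. In all of our settings, $\mathbb E\,w(X)^2\le C$. Define
$$\mathcal S(r)=\{x:\hat a_t(x)\text{ is not constant on }T-r\le t\le T\},\qquad p(r)=\mathbb E_X[w\,\mathbb 1_{\mathcal S(r)}].$$
For an integer $n$, let $h_j^n$ be the part of the sum in (1) with $T-t\le n$, and put
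$$D_{jk}=\Gamma_{jk}(h^n),\qquad \Xi=\frac1{T-1}\sum_{j=2}^{T-n}\{R_j-V(\hat\pi_{j-1})\}.$$
The lemmas are stated where they are first needed and proved in Appendix S6.

## S1 Proof of Theorem 1

**Lemma 1.** *Let $m\to\infty$ and $\nu_T=\min(m,\sqrt T)$, and suppose that the following hold.*

- *(C1) For every $\iota>0$, there are a constant $C$ and events $\Omega$, of probability at least $1-\iota$ for large $T$, such that $\mathbb E[p(r)\mathbb 1_\Omega]\le C\sqrt{r/m^3}$ for all integers $r_0\le r\le T/2$.*
- *(C2) Either $m=o(\sqrt T)$, or $\max_{\iota T\le t\le T}\mathbb E\|\hat\pi_t-\pi^*\|_w^2\to0$ for every $\iota>0$.*

*If $n\ge r_0$, $n\to\infty$ and $n=o(T)$, then*
$$\widehat V-V(\hat\pi_T)=\Xi+\sum_jD_{jj}+\mathsf b+\mathsf r_1,\qquad \widehat{\mathrm{se}}=\{\sigma_*^2/T+N(D)^2\}^{1/2}+\mathsf r_2,$$
*where*
$$|\mathsf b|\le2\sum_{r=1}^n\frac1r\,\mathbb E_X\big[\max_a|\mu_a|\,\mathbb 1_{\mathcal S(r)}\big],\qquad |\mathsf r_1|+|\mathsf r_2|\le(nm^3)^{-1/4}O_p(1)+o_p(1/\nu_T).$$
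*The tail bounds of the $O_p(1)$ term do not depend on $n$. In the second case of (C2), $\sqrt T\,\Xi\xrightarrow{d}\mathcal N(0,\sigma_*^2)$.*

We may assume that $\gamma\le1$. The symbol $\ell$ denotes nonrandom quantities bounded by a fixed power of $\log T$.

**Step 1: Convergence of the design.** Let $J_{t,a}=\sum_{i\le t}\mathbb 1\{A_i=a\}\xi_iX_i$ and $\Sigma_a=\mathbb E[\pi^*(X,a)XX^\top]\succ0$. Let $\Omega_t\in\mathcal F_t$ be the event that, for all $a$ and all $0\le s<s'\le t$,
$$\|J_{s',a}-J_{s,a}\|\le\sqrt{s'-s}\,\log T,\qquad \Big\|G_{s',a}-\lambda I-\sum_{i\le s'}\mathbb E_X[\hat\pi_{i-1}(X,a)XX^\top]\Big\|\le\sqrt{s'}\log T .$$
Azuma's inequality for sub-Gaussian increments gives $\mathbb P(\Omega_T)\to1$.

On $\Omega_t$ with $t\ge T^{1/4}$, exploration gives $G_{t,a}\succeq ctI$. Every index is then within $\ell/\sqrt t$ of the corresponding mean reward. Hence, the leader is optimal outside the set $\{\Delta\le\ell/\sqrt t\}$, which has mass at most $\ell t^{-\gamma/2}$. This proves the second case of (C2). Summing over rounds, we also obtain, on $\Omega_T$,
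$$\|G_{t,a}/t-\Sigma_a\|\le\ell T^{-\gamma/2}\qquad(T/2\le t\le T). \tag{S1}$$

**Step 2: A change of leader confines a martingale.** Fix $x\ne0$, two arms $a\ne a'$, and $\sqrt T\le r\le T/2$. Let $I_t$ be the difference between the two indices at $x$, and let
$$L_t=\|x\|^{-1}x^\top(\Sigma_a^{-1}J_{t,a}-\Sigma_{a'}^{-1}J_{t,a'}).$$
Work on $\Omega_T$ with $T-r\le t\le T$, and recall that $\hat\theta_t(a)-\theta(a)=G_{t,a}^{-1}\{J_{t,a}-\lambda\theta(a)\}$.

By (S1), dropping $\lambda\theta(a)$ and replacing $G_{t,a}$ by $t\Sigma_a$ changes an index by at most $\|x\|\ell T^{-(1+\gamma)/2}$. Since $\gamma>1/2$, this is at most $\|x\|\ell\sqrt r/T$. Replacing $t$ by $T$ afterwards causes a change of the same order. Thus, for a nonrandom $y$ that does not depend on $t$,
$$\big|\,TI_t/\|x\|-(L_T-y)\big|\le\ell\sqrt r .$$
If $a$ and $a'$ both lead at some time in this window, $I_t$ takes a nonnegative and a nonpositive value. It follows that $|L_T-y|\le\ell\sqrt r$.

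**Step 3: A small-ball bound.** We claim that, uniformly in $x$, $y$ and $z\ge T^{1/4}$,
$$\mathbb P(|L_T-y|\le z,\ \Omega_T)\le Cz/\sqrt T. \tag{S2}$$
Given $\mathcal F_{i-1}$, $X_i$ and $A_i$, the increment $L_i-L_{i-1}$ is $\mathcal N(0,v_i)$ with $v_i\le C$. By Step 1, on $\Omega_{i-1}$ with $i>T/2$,
$$\mathbb E[v_i\mid\mathcal F_{i-1}]=x^\top(\Sigma_a^{-1}+\Sigma_{a'}^{-1})x/\|x\|^2+O(\ell T^{-\gamma/2}).$$
This conditional mean therefore lies in $[v-\iota,v]$, for a nonrandom $v\asymp1$ and $\iota=\ell T^{-\gamma/2}$.

Let $\phi_s$ be the $\mathcal N(0,s)$ density, so that $\partial_s\phi_s\ge-\phi_s/(2s)$ and $|\partial_s^2\phi_s|\le Cs^{-5/2}$. Put $s_i=z^2+(T-i)v$. Gaussian convolution and a Taylor expansion at $s_{i-1}=s_i+v$ give, on $\Omega_{i-1}$,
$$\begin{aligned}\mathbb E[\phi_{s_i}(L_i-y)\mid\mathcal F_{i-1}]&=\mathbb E[\phi_{s_i+v_i}(L_{i-1}-y)\mid\mathcal F_{i-1}]\\&\le(1+\iota/s_{i-1})\,\phi_{s_{i-1}}(L_{i-1}-y)+Cs_i^{-5/2}.\end{aligned}$$
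The events $\Omega_i$ decrease, so $F_i=\mathbb E[\phi_{s_i}(L_i-y)\mathbb 1_{\Omega_i}]$ satisfies $F_i\le(1+\iota/s_{i-1})F_{i-1}+Cs_i^{-5/2}$.

The product of the factors is at most $\exp(C\iota\log T)\le2$. Moreover, $F_{\lceil T/2\rceil}\le CT^{-1/2}$ and $\sum_is_i^{-5/2}\le Cz^{-3}\le CT^{-1/2}$. Hence $F_T\le CT^{-1/2}$. Since $\phi_{z^2}\ge c/z$ on $[-z,z]$, (S2) follows.

**Step 4: Conclusion.** On $\Omega_T$, we have $\mathcal S(r)\subseteq\{\Delta\le\ell/\sqrt T\}$. Integrating Steps 2 and 3 over this set and summing over pairs of arms gives
$$\mathbb E[p(r)\mathbb 1_{\Omega_T}]\le\ell\,T^{-\gamma/2}\sqrt{r/T}\qquad(\sqrt T\le r\le T/2).$$
Choose $m=T^\alpha$ with $1/2<\alpha<(1+\gamma)/3$, and set $n=r_0=\lceil\sqrt T\rceil$. Then (C1) holds and $(nm^3)^{-1/4}=o(T^{-1/2})$. Also, $|\mathsf b|\le Cp(n)\log T=o_p(T^{-1/2})$.

Finally, $D=0$ unless, for some $k>T-n$, the leader at $X_k$ changes during $[T-n,k-1]$. The conditional probabilities of these events sum to at most $np(n)=o_p(1)$. Thus $\mathbb P(D=0)\to1$, and Lemma 1 completes the proof. ∎

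## S2 Proof of Theorem 2

We begin with notation for both examples. Put $\hat\theta_t=\hat\theta_t(1)-\hat\theta_t(2)$, so that arm 1 leads when $x^\top\hat\theta_t>0$. Let $\eta_i=\xi_i$ if $A_i=1$ and $\eta_i=-\xi_i$ otherwise, and let $P_i=\hat\pi_{i-1}(X_i,A_i)$. For $i\ge2$, the variables $X_i$, $\eta_i$ and $P_i$ are independent of each other and of $\mathcal F_{i-1}$, and the last two have the laws in Definition 2. With $\Sigma=\mathbb E[XX^\top]$, the vectors $\zeta_i=2\eta_i\Sigma^{-1}X_i$ are i.i.d.

**Lemma 2.** *In either example, for fixed $\iota>0$ and nonrandom $t\in[\iota T,T]$,*
$$\Big\|\hat\theta_t-\theta-t^{-1}\sum_{i\le t}\zeta_i\Big\|=o_p(\sqrt{d/T}). \tag{S3}$$
*Let $g\sim\mathcal N(0,I_d)$ be independent of the data. There are events $\Omega\in\mathcal F_T$ with probability tending to one such that, uniformly in $1\le r\le T/2$,*
$$\mathbb E\Big[\mathbb 1_\Omega\max_{T-r\le t\le T}\Big\{g^\top\Big(\hat\theta_T-\hat\theta_t-\frac1T\sum_{t<i\le T}\zeta_i\Big)\Big\}^2\Big]\le\frac{Cdr}{T^2}\Big\{\frac rT+o(1)\Big\}, \tag{S4}$$
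$$\mathbb E\Big[\mathbb 1_\Omega\max_{T-r\le t\le T}\{g^\top(\hat\theta_T-\hat\theta_t)\}^2\Big]\le\frac{Cdr}{T^2}. \tag{S5}$$

Since $\|v\|^2=\mathbb E_g(g^\top v)^2$, both bounds also hold for squared Euclidean norms.

Fix $M$ and let $n=\lfloor Mm\rfloor$. Call a round $k>T-n$ *active* if the leader at $X_k$ changes during $[T-n,k-1]$. Let $\varsigma_k$ be the sign in Example 1, and let $\varsigma_k=1$ in Example 2. The *mark* of an active round is $(u_k/m,Y_k,B_k)$, where
$$B_k=\varsigma_k(1-2\epsilon)(\eta_k+X_k^\top\theta/2)/P_k .$$
The path $Y_k$ is specified in each proof so that $Y_k(l/m)$ has the sign of $\varsigma_kX_k^\top\hat\theta_{T-l}$ for $u_k\le l\le n$. We interpolate paths linearly and extend them as constants, so that they lie in $C[0,M]$.

**Lemma 3.** *For the measures in Theorems 2 and 3, $(S,U)$ exists and $U>0$ almost surely. Moreover, (2) holds if (C1) with $r_0=1$, (C2), and the following conditions hold for every $M$.*

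- *(C3) $m\,\mathbb E_X[(X^\top\theta)^2\mathbb 1_{\mathcal S(n)}]\xrightarrow{p}0$.*
- *(C4) The point process of marks converges in law to the points of Definition 2 for which $u<M$ and $Y$ changes sign on $[u,M]$, with paths restricted to $[u,M]$. If $c_1>0$, this holds jointly with $\sqrt T\,\Xi\xrightarrow{d}\sigma_*Z_0$, where $Z_0$ is independent of those points.*

We verify these conditions in Example 1. By Lemma 2, $\max_{T/2\le t\le T}\|\hat\theta_t-\theta\|=o_p(1)$, and the second case of (C2) holds. Write $\hat\theta_t=\|\hat\theta_t\|(\cos\varphi_t,\sin\varphi_t)^\top$. When $|\varphi_t|<\pi/2$, the quantity $\varsigma X^\top\hat\theta_t$ has the sign of $\psi+\varphi_t$. The second coordinate $\zeta_{i2}$ has variance $\tau^2$, so (S3) gives $\sqrt T\varphi_T/\tau\xrightarrow{d}Z_1$, and likewise for $\varphi_{T-n}$.

**Conditions (C1) and (C3).** If $X\in\mathcal S(r)$, then $-\psi$ lies in the interval spanned by $\varphi_{T-r},\dots,\varphi_T$. An interval of length $l$ containing $\varphi$ has mass at most $Cl|\varphi|^{\gamma-1}$. For $l\le|\varphi|/2$ this follows by bounding the density, and otherwise it follows from the bound $Cl^\gamma$.

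Intersect $\Omega$ with the events $|\varphi_T|\ge c/\sqrt T$ and $\max_{t\ge T/2}\|\hat\theta_t-\theta\|\le1/2$. For small $c$, this intersection has probability close to one. On it, (S5) bounds the mean of $p(r)$ by
$$CT^{(1-\gamma)/2}\sqrt r/T=C\sqrt{r/m^3}.$$
This is (C1). Condition (C3) follows because $|X^\top\theta|\le\max_{t\ge T-n}|\varphi_t|=o_p(1)$ on $\mathcal S(n)$ and $mp(n)=O_p(1)$.

**Condition (C4).** Take $Y_k(l/m)=y_k+\Psi(l/m)$, where
$$y_k=\frac{T(\psi_k+\varphi_{T-n})}{\tau\sqrt m},\qquad \Psi(l/m)=\frac{T(\varphi_{T-l}-\varphi_{T-n})}{\tau\sqrt m}.$$
By (S4), (S5) and the delta method, uniformly in $l\le n$,
$$\Psi(l/m)=\frac1{\tau\sqrt m}\sum_{T-n<i\le T-l}\zeta_{i2}+o_p(1).$$
By Donsker's theorem, this walk converges to $W(\cdot)-W(M)$.

Condition on $\mathcal F_{T-n}$, along a sequence with $\sqrt T\varphi_{T-n}/\tau\to z\ne0$. The $y_k$ are then i.i.d. Since $\sqrt m/T=o(T^{-1/2})$, their density multiplied by $m$ converges, locally uniformly, to
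$$f_0\tau^\gamma|z|^{\gamma-1}\,m^{3/2}T^{-(1+\gamma)/2}=f_0\tau^\gamma|z|^{\gamma-1}.$$
For fixed $L$, the points $(u_k/m,y_k,B_k)$ with $|y_k|\le L$ therefore converge to a Poisson process with this constant intensity in $(u,y)$ and independent marks distributed as $B$.

To see that these points are asymptotically independent of the walk, replace their $O_p(1)$ increments by fresh draws conditioned on $|y|>L$. The walk changes by $o_p(1)$ and becomes independent of the points. Its increments remain i.i.d. and centered, with variance tending to $\tau^2$ and bounded fourth moments.

No round with $|y_k|>L$ is active when $\sup|\Psi|<L$, so we may let $L\to\infty$. Translating $y$ by $-W(M)$ preserves Lebesgue measure, and this yields the stated $\Lambda$.

It remains to treat $\Xi$, which is $\mathcal F_{T-n}$-measurable. By the martingale central limit theorem, it is asymptotically jointly normal with $\varphi_{T-n}$. Their limiting covariance is proportional to $\mathbb E[\mathrm{sign}(\psi)\cos\psi]=0$. This proves (C4), and hence (2). The tail bound for the limit in Appendix S4 shows that it is neither normal nor degenerate when $c_2>0$. ∎

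## S3 Proof of Theorem 3

Let $\varrho^2=\beta^2+4d/T$, so that $T\varrho=2\sqrt d\,m^{3/2}$. Given the $\eta_i$, the vector $T^{-1}\sum_i\zeta_i$ is $\mathcal N(0,4T^{-2}\sum_i\eta_i^2\,I_d)$. Hence (S3) gives $\|\hat\theta_T\|/\varrho\xrightarrow{p}1$ and $\|\hat\theta_T-\theta\|\xrightarrow{p}0$. If $\beta=0$, then $m=T^{1/3}$ and the first case of (C2) holds. If $\beta>0$, then (S3) gives the second case.

**Conditions (C1) and (C3).** Let $e=\hat\theta_T/\|\hat\theta_T\|$, and write a fresh context as $g=g_0e+g_\perp$. Given the data, $g_0\sim\mathcal N(0,1)$ is independent of $g_\perp$. Define
$$\delta_t=\frac{\hat\theta_t-\hat\theta_T}{\|\hat\theta_T\|},\qquad \kappa_r^2=\mathbb E_g\max_{t\ge T-r}(g^\top\delta_t)^2,\qquad \omega_r=\max_{t\ge T-r}|g_\perp^\top\delta_t| .$$
Then $\|\delta_t\|\le\kappa_r$ for $t\ge T-r$, and $\mathbb E_g\omega_r^2\le\kappa_r^2$ by Jensen's inequality. We also have
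$$g^\top\hat\theta_t/\|\hat\theta_T\|=g_0(1+e^\top\delta_t)+g_\perp^\top\delta_t . \tag{S6}$$
If $\kappa_r\le1/2$, then $g\in\mathcal S(r)$ implies $|g_0|\le2\omega_r$. Use $(g^\top\theta)^2\le2\beta^2g_0^2+2(g_\perp^\top\theta)^2$, integrate over $g_0$, and apply the Cauchy–Schwarz inequality in $g_\perp$. This gives
$$p(r)\le C\kappa_r,\qquad \mathbb E_g[(g^\top\theta)^2\mathbb 1_{\mathcal S(r)}]\le C\kappa_r^2+C\kappa_r\|\hat\theta_T-\theta\|^2 .$$
Here we used that the component of $\theta$ orthogonal to $e$ has norm at most $\|\hat\theta_T-\theta\|$. Both bounds are trivial if $\kappa_r>1/2$. On $\Omega\cap\{\|\hat\theta_T\|\ge\varrho/2\}$, (S5) bounds the mean of $\kappa_r$ by $C\sqrt{r/m^3}$. Conditions (C1) and (C3) follow.

**The path of a fresh context.** Let $\Psi_g(l/m)=m\,g_\perp^\top\delta_{T-l}$ for $l\le n$. We first show that
$$m\max_{t\ge T-n}|e^\top\delta_t|=o_p(1).$$
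The unit vector $e_0$ in the direction of $\hat\theta_{T-n}$ satisfies $\|e-e_0\|\le2\kappa_n=O_p(1/m)$, so we may replace $e$ by $e_0$. This vector is independent of the last $n$ vectors $\zeta_i$. Doob's inequality and (S4) then give the bound $O_p(d^{-1/2})+o_p(1)$.

Using (S4) again, we obtain, uniformly in $l\le n$,
$$\Psi_g(l/m)=-\frac1{\sqrt m}\sum_{T-l<i\le T}\eta_i\,\frac{g^\top X_i}{\sqrt d}+o_p(1).$$
Let $g'$ be an independent copy of $g$. Given $g$ and $g'$, the pairs $(g^\top X_i,g'^\top X_i)/\sqrt d$ are i.i.d. normal, with covariance tending in probability to $I_2$. By Donsker's theorem, $(\Psi_g,\Psi_{g'})$ converges to two independent Brownian motions. Computing the first two moments now shows that $\mathbb E_gF(\Psi_g)\xrightarrow{p}\mathbb EF(W)$ for every bounded continuous $F$.

Put $Y_g(l/m)=m\,g^\top\hat\theta_{T-l}/\varrho$. The density of $mg_0$, multiplied by $m$, converges locally uniformly to $(2\pi)^{-1/2}$. When $\kappa_n\le1/2$,
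$$m\,\mathbb P_g(g\in\mathcal S(n),\ |mg_0|>L)\le C(m\kappa_n)^2/L,$$
and $m\kappa_n=O_p(1)$. Together with (S6), these facts show that the finite measure $m\,\mathbb P_g(Y_g\in\cdot\,,\ g\in\mathcal S(n))$ converges weakly, in probability, to $(2\pi)^{-1/2}\mathbb W$ restricted to paths that change sign on $[0,M]$. We used here that the boundary of this set of paths is $\mathbb W$-null.

**Condition (C4).** Let $Y_k$ be $Y_{X_k}$ restricted to $[u_k/m,M]$. The mark of round $k$ is then $\mathcal F_k$-measurable. By the preceding paragraph and (C3), the sum over $k$ of the conditional laws of active marks given $\mathcal F_{k-1}$ converges weakly, in probability, to the finite nonrandom intensity $\Lambda_M$ described in (C4). Each summand has mass at most $p(n)=o_p(1)$.

For bounded continuous $F\ge0$, let $F_k$ be its value at the mark of round $k$, or zero if that round is not active. Then
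$$\prod_k\mathbb E[e^{-F_k}\mid\mathcal F_{k-1}]\xrightarrow{p}\exp\Big\{-\int(1-e^{-F})\,d\Lambda_M\Big\}.$$
The ratio of $e^{-\sum_kF_k}$ to this product has conditional mean one given $\mathcal F_{T-n}$. Set $F_k=0$ from the first round at which the running product would fall below half of its limit. This predictable modification makes the ratio bounded, and it has no effect with probability tending to one.

It follows that $\mathbb E[e^{-\sum_kF_k}\mid\mathcal F_{T-n}]$ converges in probability to the Poisson Laplace functional. This proves (C4), including independence from $\Xi$, and hence (2).

**Stability of the limit.** The map $(u,Y)\mapsto(bu,\sqrt b\,Y(\cdot/b))$ multiplies $du\otimes\mathbb W$ by $b^{-3/2}$ and sends $(S,U)$ to $(S/b,U/b^2)$. Superposing $k$ independent Poisson processes multiplies the intensity by $k$. The sum of $k$ independent copies of $(S,U)$ therefore has the law of $(k^{2/3}S,k^{4/3}U)$. The variable $S$ is symmetric because $B$ is, and it is nondegenerate by Appendix S4.

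Finally, for $\beta>0$, we have $m/\sqrt T\to\infty$ if and only if $d=o(\sqrt T)$. Otherwise, $c_2>0$ along a subsequence, and root-$T$ normality fails. ∎

## S4 Proof of Corollary 1

We bound the tail of the limit in (2). Let $\iota>0$ be small, and put $L=\log(1/\iota)$. Let $\mathcal A$ be the set of points $(u,Y,B)$ satisfying
$$u\in[\iota,2\iota],\qquad |B|\in[1,2],\qquad 0<Y(u)<\iota^{3/2},\qquad Y<0\text{ on }[u+\iota^3,1].$$
Write $H=H^\infty$. For such a point, $|H(r)|\le1/r$ everywhere and $|H(r)|\le1$ on $[u+\iota^3,1]$. Therefore,
$$H(u)\ge\frac1{u+\iota^3}-1\ge\frac1{4\iota},\qquad \int_u^\infty H(r)^2\,\frac{dr}r\le2+L .$$

Under $\mathbb W$, the value $Y(u)$ is distributed according to Lebesgue measure. Starting in $(0,\iota^{3/2})$, the path lies below $-\iota^{3/2}$ at time $u+\iota^3$ with probability at least $c$. By the reflection principle, it then stays negative until time one with probability at least $c\iota^{3/2}$. Hence $\mathcal A$ has intensity at least $c\iota^4$ under $du\otimes\mathbb W\otimes\mathrm{law}(B)$.

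In Example 1, restrict attention to $|Z_1|\in[1,2]$. Averaging $\Lambda$ over $W$ gives a multiple of $\mathbb W$. In both examples, the intensity of $\mathcal A$ given $\Lambda$ is at most $C\iota^{5/2}$. The conditional probability of exactly one point in $\mathcal A$ is therefore at least half of that intensity.

Let $q(r)=\Lambda(Y\text{ changes sign on }[0,r])$. In Example 2, $q(r)=C\sqrt r$. In Example 1, $q(r)$ is proportional to the range of $W$ on $[0,r]$, and $\sup_r|W(r)|/(1+r)^{2/3}$ has Gaussian tails. Thus, outside an event of probability $o(\iota^4)$, we have $q(r)\le L(1+r)^{2/3}$ for all $r$.

Fix such a $\Lambda$, and let $r_1=1/(10L)$. The expected number of points contributing to $U_{r_1}$ is at most $r_1q(r_1)\le1/5$. By (S7) below, the remaining contribution to $\sqrt U$ has conditional mean at most $CL$. The same bounds apply to the points outside $\mathcal A$ alone. With conditional probability at least $1/2$, these points therefore contribute at most $CL^2$ to $U$, independently of the points in $\mathcal A$.

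Reversing the sign of $B$ at the single point in $\mathcal A$ preserves the law and leaves $U$ unchanged. For at least one of the two signs, $|c_1\sigma_*Z_0+c_2S|\ge c_2/(4\iota)$. Consequently, with probability at least $c\iota^4$,
$$|c_1\sigma_*Z_0+c_2S|\ge\frac{c_2}{4\iota}\qquad\text{and}\qquad\sqrt{c_1^2\sigma_*^2+c_2^2U}\le CL .$$
Take $\iota=z^{-6/5}$. For large $z$, the first quantity and its ratio to the second each exceed $z$ with probability at least $z^{-5}$. The corollary follows from (2) and the portmanteau theorem. ∎

## S5 Proof of Theorem 4

The $j$th summand of $\widetilde V$ has conditional mean $V(f_j)$, so $\widetilde V-V(\hat\pi_{T-1})$ is a sum of martingale differences. Keeping only the contribution of the noise $\xi_T$ gives
$$\mathbb E\{\widetilde V-V(\hat\pi_{T-1})\}^2\ge\mathbb E\,f_T(X,1)^2 .$$
The function $\hat\pi_{T-1}-f_T$ is determined by $\mathcal F_{T-2}$. Hence, the right side is at least
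$$\mathbb E\,\mathrm{Var}\{\hat\pi_{T-1}(X,1)\mid\mathcal F_{T-2},X\}=\tfrac12(1-2\epsilon)^2\,\mathbb P\{\hat a_{T-1}(X)\ne\hat a'_{T-1}(X)\},$$
where primes refer to a conditionally independent redraw of round $T-1$. By (S4),
$$\hat\theta_{T-1}-\hat\theta'_{T-1}=(\zeta_{T-1}-\zeta'_{T-1})/T+o_p(\sqrt d/T).$$
Let $\mathsf d$ be the mass of contexts on which the two leaders differ.

In Example 1, $\mathsf d=\{1+o_p(1)\}f_0|\varphi_{T-2}|^{\gamma-1}|\varphi_{T-1}-\varphi'_{T-1}|$. Thus $m^{3/2}\mathsf d$ converges in law to $f_0|\tau Z_1|^{\gamma-1}|\zeta_{12}-\zeta'_{12}|$.

In Example 2, $\pi\mathsf d$ is the angle between the two vectors. To first order, it is the norm of the component of $(\zeta_{T-1}-\zeta'_{T-1})/(T\varrho)$ orthogonal to $\hat\theta_{T-2}$. Thus $m^{3/2}\mathsf d$ converges in law to $(\eta^2+\eta'^2)^{1/2}/\pi$.

Both limits are positive almost surely, so Fatou's lemma gives $\mathbb E\,\mathsf d\ge cm^{-3/2}$. The same argument applied to $\hat\theta_T-\hat\theta_{T-1}=\zeta_T/T+o_p(\sqrt d/T)$ proves the second claim. ∎

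## S6 Proofs of the lemmas

### S6.1 Lemma 1

We use Lenglart's inequality in the following form. If a nonnegative submartingale starts at zero, has terminal value $Q$, and has a compensator with terminal value $A$, then $\mathbb P(Q>z)\le y/z+\mathbb P(A>y)$.

Let $\mathcal E(f)^2=\sum_j\|f_j\|_w^2$. The propensities are bounded below, so $\mathbb E[\Gamma_{jk}(f)^2\mid\mathcal F_{k-1}]\le C\|f_j\|_w^2$. The two quantities
$$\Big[\sum_j\{\Gamma_{jj}(f)-V(f_j)\}\Big]^2\qquad\text{and}\qquad\sum_k\sum_{j\le k}\frac{\Gamma_{jk}(f)^2}{u_j}$$
therefore have compensators at most $C\mathcal E(f)^2$, and the second dominates $N(\Gamma(f))^2$. Thus, a component $f$ of $\tilde\pi$ contributes at most the stochastic order of $\mathcal E(f)$, both to
$$\widehat V-V(\hat\pi_{T-1})=\sum_j\{\Gamma_{jj}(\tilde\pi)-V(\tilde\pi_j)\}$$
and to $\widehat{\mathrm{se}}$. We split (1) according to the lag $T-t$.

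*Lags in $(n,T/2]$.* Let $f$ be the part of $h$ with lags in $(r,r']$, where $r'\le2r$. Then $|f_j|\le1/r$, $f_j$ vanishes outside $\mathcal S(r')$, and $f_j=0$ unless $u_j<r'$. Hence $\mathcal E(f)^2\le Cp(r')/r$, and (C1) gives $\mathbb E[\mathcal E(f)\mathbb 1_\Omega]\le C(rm^3)^{-1/4}$. Summing over $r=n,2n,4n,\dots$ gives $C(nm^3)^{-1/4}$.

*Lags above $T/2$.* For this part,
$$\mathbb E\,\mathcal E(f)^2\le CT^{-3}\sum_{j,t}\mathbb E\|\hat\pi_{j-1}-\hat\pi_t\|_w^2 .$$
This is always $O(1/T)$, and it is $o(1/T)$ in the second case of (C2). In both cases it is $o(\nu_T^{-2})$.

*The term $\hat\pi_{j-1}/(T-1)$.* Its array agrees on the diagonal with the array $R_k/(T-1)$. The difference between the two arrays satisfies
$$\mathbb E\,N^2\le CT^{-2}\sum_j\max_{k\ge j}\mathbb E\|\hat\pi_{j-1}-\hat\pi_{k-1}\|_w^2=o(\nu_T^{-2}).$$
Deleting the rows $j>T-n$ of the array $R_k/(T-1)$ changes the martingale sum and the seminorm by $O_p(\sqrt n/T)$. The remaining martingale sum is $\Xi$. The remaining squared seminorm is $(T-1)^{-2}\sum_{j\le T-n}\hat\sigma_j^2$, where $\hat\sigma_j^2$ is the sample variance of $R_j,\dots,R_T$. This is $O_p(1/T)$, which suffices in the first case of (C2).

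In the second case, the first two conditional moments of $R_k$ are within $C\|\hat\pi_{k-1}-\pi^*\|_w$ of their values under $\pi^*$, and the fourth moments are bounded. Hence $\mathbb E|\hat\sigma_j^2-\sigma_*^2|\to0$ uniformly over $\iota T\le j\le T-n$, and the squared seminorm equals $\{\sigma_*^2+o_p(1)\}/T$. The same facts give the martingale central limit theorem for $\Xi$.

*Lags at most $n$.* These produce the array $D$. It is supported on the rows $j>T-n$, so its squared seminorm adds to the preceding one. The term left over is
$$\mathsf b=V(\hat\pi_{T-1})-V(\hat\pi_T)-\sum_jV(h_j^n).$$
Each lag $r\ge2$ occurs for $r-1$ values of $j$, with weight $1/\{r(r-1)\}$. The corresponding value differences are at most $2\mathbb E_X[\max_a|\mu_a|\mathbb 1_{\mathcal S(r)}]$ in absolute value. The final policy update accounts for $r=1$. ∎

### S6.2 Lemma 2

The contexts are symmetric, and $\hat\pi_t(x,1)+\hat\pi_t(-x,1)=1$ for almost every $x$. Therefore, the pairs $(X_iX_i^\top,A_i)$ are i.i.d., and $A_i$ is a fair coin independent of $X_iX_i^\top$. It follows that
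$$\max_a\max_{\iota T\le t\le T}\|2G_{t,a}/t-\Sigma\|=o_p(1).$$
In Example 1, this follows from Hoeffding's inequality. In Example 2, we also use that the singular values of a $k\times d$ standard Gaussian matrix lie in $\sqrt k\pm(\sqrt d+z)$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001).

Let $e_{t,a}=\hat\theta_t(a)-\theta(a)=G_{t,a}^{-1}\{J_{t,a}-\lambda\theta(a)\}$. Since $\mathbb E\|J_{t,a}\|^2\le Ctd$, (S3) follows.

Let $\Omega_t$ be the event that $\|2G_{i,a}/i-\Sigma\|\le\iota_T$ for both arms and all $T/4\le i\le t$. Here $\iota_T\to0$ slowly enough that $\mathbb P(\Omega_T)\to1$, and we take $\Omega=\Omega_T$. For $t\ge T/4$, we have $\mathbb E[\|e_{t,a}\|^2\mathbb 1_{\Omega_t}]\le Cd/T$.

If $A_i=a$, the recursive least squares formula gives
$$\rho_i:=\hat\theta_i-\hat\theta_{i-1}-\frac{\zeta_i}T=\eta_i\Big(\chi_iG_{i-1,a}^{-1}-\frac2T\Sigma^{-1}\Big)X_i+(-1)^a\chi_iG_{i-1,a}^{-1}X_iX_i^\top e_{i-1,a},$$
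where $\chi_i=(1+X_i^\top G_{i-1,a}^{-1}X_i)^{-1}\in(0,1]$. Consider $i>T-r$ on $\Omega_{i-1}$.

The first term has conditional mean zero and conditional second moment at most $CdT^{-2}(\iota_T+r/T+d/T)^2$. The second term has conditional second moment at most $CdT^{-2}\max_a\|e_{i-1,a}\|^2$. Its conditional mean has norm at most $CT^{-1}\max_a\|e_{i-1,a}\|$, because
$$0\preceq\mathbb E[\chi_i\mathbb 1\{A_i=a\}X_iX_i^\top\mid\mathcal F_{i-1}]\preceq\Sigma .$$

Given $g$, apply Doob's inequality to the martingale part of $\sum_ig^\top\rho_i\mathbb 1_{\Omega_{i-1}}$, and apply the Cauchy–Schwarz inequality to its predictable part. The expected squared maxima are at most $CdrT^{-2}\{r/T+o(1)\}$ and $Cdr^2T^{-3}$, respectively. A sum over $(t,T]$ is a difference of two such partial sums, which proves (S4). Doob's inequality for $\sum_ig^\top\zeta_i$ then gives (S5). ∎

### S6.3 Lemma 3

Define $q(r)$ as in Appendix S4. Almost surely, $q(r)<\infty$ and $q(r)=O(r^{2/3})$ as $r\to\infty$. In particular, $S_M$ and $U_M$ are finite sums.

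Consider the part of the integral defining $H_i^M$ with $s\in(r,r']$, where $r'\le2r$. It is bounded by $1/r$, and it vanishes unless its argument is below $2r$ and $Y_i$ changes sign on $[0,2r]$. Note that $\mathbb EB=0$ and $\int_0^{2r}\log(2r/u)\,du=2r$. Given $\Lambda$, the contributions of this part to $S_M$ and to the norm $\sqrt{U_M}$ therefore have second moments at most $Cq(2r)/r$. For $M'>M$, the triangle inequality yields
$$\mathbb E\Big[|S_{M'}-S_M|+\big|\sqrt{U_{M'}}-\sqrt{U_M}\big|\ \Big|\ \Lambda\Big]\le C\sum_{r=M,2M,4M,\dots}\sqrt{q(2r)/r}. \tag{S7}$$
The right side tends to zero as $M\to\infty$, so $(S,U)$ exists. Brownian paths change sign at arbitrarily late times, so every point contributes a positive amount to $U$.

Now fix $M$. Only active rounds contribute to $D$, and for these rounds (1) gives
$$D_{jk}=B_k\sum_{l=u_j+1}^n\frac{\mathbb 1\{Y_k(u_j/m)>0\}-\mathbb 1\{Y_k(l/m)>0\}}{l(l-1)} .$$
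By (C4) and Skorokhod's representation, we may assume that the finitely many marks converge almost surely. Almost surely, each limiting point has $u>0$, $Y(u)\ne0$, and a zero set of Lebesgue measure zero. Bounded convergence gives
$$m\sum_jD_{jj}\to S_M,\qquad m^2\sum_k\sum_{j\le k}\frac{D_{jk}^2}{u_j}\to U_M .$$
Along such a sequence, every nonzero row has $u_j$ of order $m$ and contains boundedly many nonzero entries, each of order $1/m$. Thus $m^2\sum_j\bar D_j^2=O(1/m)$, and $m^2N(D)^2\to U_M$.

By the Cauchy–Schwarz inequality, (C1) and (C3),
$$|\mathsf b|\le\big(\mathbb E_X[(X^\top\theta)^2\mathbb 1_{\mathcal S(n)}]\big)^{1/2}\sum_{r\le n}\frac{\sqrt{p(r)}}r=o_p(m^{-1/2})\,O_p(m^{-1/2})=o_p(1/m).$$
The remainders in Lemma 1, multiplied by $\nu_T$, are $M^{-1/4}O_p(1)+o_p(1)$, with tail bounds that do not depend on $M$. Letting first $T\to\infty$ and then $M\to\infty$ proves (2). ∎
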